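\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of Order-Preserving Sub-Homogeneous\\
Multi-Agent Systems under Stationary Ergodic Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every trajectory of a continuous, sub-homogeneous, type-K order-preserving map with a positive fixed point converges to a fixed point. We extend this theorem from one map to any stationary ergodic sequence of such maps, with no connectivity, contraction or moment assumption. If the system has a positive stationary upper solution, every trajectory in the closed orthant approaches a random equilibrium in probability. If it has a positive random equilibrium, positive trajectories do so almost surely. On the boundary, almost sure convergence can fail. For maps that are order-preserving but not type-K, the same statements hold with equilibria replaced by random invariant sets of at most $n!$ points, where $n$ is the number of agents. This bound is attained for every $n$. We also give criteria for the existence of a positive random equilibrium and for consensus.
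\end{abstract}

\section{Introduction}

In a Multi-Agent System (MAS), each agent updates its state from the states of its neighbors, and the basic question is whether the network settles down. Nonlinear Perron-Frobenius theory answers it for order-preserving and sub-homogeneous rules. Deplano, Franceschelli and Giua \cite[Theorem~7]{DFG} show that if such a map is type-K and has a positive fixed point, then every trajectory in $\R^n_{\geq0}$ converges to a fixed point. Their result rests on work of Jiang \cite{Jiang}, and they leave time-varying rules as future work.

For a single map the theory is well developed. Lins \cite[Theorem~3.2]{Lins} extends the type-K theorem to precompact trajectories in the interior of an arbitrary closed cone. Without the type-K property, Akian, Gaubert, Lemmens and Nussbaum \cite[Theorems~2.1 and~4.2]{AGLN} prove that bounded trajectories in $\R^n_{\geq0}$ converge to periodic orbits. The period is at most of order $3^n/n$, and at most $\binom{n}{\lfloor n/2\rfloor}$ in the interior; see also \cite{LS,Nussbaum}.

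The results we know for time-varying rules restrict either the switching or the maps. Those of \cite{JZ,NOS} concern systems driven by a minimal flow, for instance an almost periodic one, and do not cover independent switching. Those of \cite{AC,EP} allow ergodic noise, but use strong forms of sub-homogeneity or order-preservation that make the positive stationary solution unique, at least up to scale. Consensus of linear rules with positive diagonal under ergodic switching is characterized in \cite{TJ}.

The \textbf{main contribution} of this paper has three parts. First, we prove the theorem of \cite{DFG}, boundary states included, for every stationary ergodic sequence of rules, and we weaken the positive fixed point to a positive upper solution. Second, we determine what remains without the type-K property: trajectories approach random finite sets, and the exact bound on their size is $n!$. Third, we characterize the existence of a positive equilibrium and the achievement of consensus. To our knowledge, the first two results are new even for independent switching among finitely many maps.

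The proofs borrow several ideas. Studying limit sets through their isometries is standard for one map \cite{DS,Nussbaum,LS}. There the relevant group is commutative. Under switching it need not be, so we prove a bound for arbitrary transitive groups (Lemma~\ref{lem:hom}). That proof ends with the chain counting of Lubell \cite{Lubell}, which is applied to supports in \cite{AGLN}. We obtain transitivity by adapting Gromov's reconstruction of a metric measure space from random distance arrays \cite{Gromov}. Our use of the type-K property follows \cite{Lins} in tracing a supporting functional backward in time. Finite random invariant sets are also known for smooth systems with negative Lyapunov exponents \cite{LeJan,RW}; we assume no contraction.

Section~\ref{sec:back} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the proofs, Section~\ref{sec:ex} the examples, and Section~\ref{sec:concl} closing remarks.

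\section{Background}\label{sec:back}

Write $K=\R^n_{\geq0}$, and let $\R^n_+$ be its interior, whose elements we call \emph{positive}. Vectors are ordered entrywise and $\|\cdot\|$ is the sup-norm. Let $\supp x=\{i:x_i>0\}$. For $I\subseteq\{1,\dots,n\}$, the \emph{part} $P_I$ is the set of vectors in $K$ with support $I$, and $\one_I$ is the indicator vector of $I$.

\subsection{Order-preserving and sub-homogeneous maps}

\begin{defn}[\textbf{Classes of maps}]
A map $f:K\to K$ is \emph{order-preserving} if $x\le y$ implies $f(x)\le f(y)$. It is \emph{type-K} if, in addition, $x\le y$ and $x_i<y_i$ imply $f_i(x)<f_i(y)$. It is \emph{sub-homogeneous} if $\alpha f(x)\le f(\alpha x)$ for all $x\in K$ and $\alpha\in[0,1]$.
\end{defn}

Define, with values in $[0,\infty]$,
\[
t(x,y)=\log\inf\{\beta\ge1:x\le\beta y\},\qquad d(x,y)=\max\{t(x,y),t(y,x)\}.
\]
Both satisfy the triangle inequality, and $d$ is Thompson's metric. We have $t(x,y)<\infty$ exactly when $\supp x\subseteq\supp y$. The space $(K,d)$ is the disjoint union of the parts, and the logarithm maps $P_I$ isometrically onto $(\R^I,\|\cdot\|)$. Thus $(K,d)$ is separable, its closed balls are compact, and its Borel sets are the usual ones. If $f$ is order-preserving and sub-homogeneous, then $x\le\beta y$ with $\beta\ge1$ gives $f(x)\le\beta f(y)$. Hence
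\begin{equation}\label{eq:ne}
t(f(x),f(y))\le t(x,y),\qquad d(f(x),f(y))\le d(x,y).
\end{equation}
In particular, $\supp f(x)$ depends only on $\supp x$.

\subsection{Multi-agent systems with switching rules}

Let $(\Omega,\PP)$ be a standard Borel probability space, and let $\theta$ be an invertible, measure-preserving, ergodic transformation of it. We study
\begin{equation}\label{eq:mas}
x(k+1)=f_{\theta^k\omega}(x(k)),
\end{equation}
and write $x(k)=\varphi(k,\omega)x(0)$. The $i$-th component $f_{\omega,i}$ is the local rule of agent $i$.

\medskip\noindent\textbf{Standing assumption.} The map $(\omega,x)\mapsto f_\omega(x)$ is Borel. Each $f_\omega:K\to K$ is continuous in the norm, order-preserving and sub-homogeneous.

\medskip
Every stationary ergodic sequence of such maps has the form \eqref{eq:mas}, with $\theta$ the shift. This includes constant, periodic, quasi-periodic, independent identically distributed (i.i.d.) and stationary ergodic Markov rules.

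\subsection{Equilibria and cycles}

\begin{defn}[\textbf{Stationary objects}]
A Borel map $u:\Omega\to K$ is an \emph{equilibrium} if $f_\omega(u(\omega))=u(\theta\omega)$ almost surely (a.s.). It is an \emph{upper solution} if $f_\omega(u(\omega))\le u(\theta\omega)$ a.s. A \emph{cycle} is a Borel map $M$ from $\Omega$ to the nonempty finite subsets of $K$ such that $f_\omega(M(\omega))=M(\theta\omega)$ a.s.
\end{defn}

Along $\theta$ the cardinality of a cycle cannot increase, so it is a.s.\ constant. We call it the \emph{size}. A cycle is \emph{minimal} if it contains no cycle of smaller size. Every cycle is a finite union of minimal ones. When $\Omega$ is a point, equilibria are fixed points and minimal cycles are periodic orbits.

The limit of a trajectory may depend on $\omega$, as a consensus value does, and may range over uncountably many cycles. Since a cycle can be altered on a null set, a meaningful convergence statement must fix consistent versions of them all.

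\begin{defn}[\textbf{Rigid family}]
A family $\cC$ of cycles is \emph{rigid} if there is a $\theta$-invariant set $\Omega_0$ of full measure such that, for all $M,M'\in\cC$:
\begin{enumerate}[label=$(\roman*)$]
\item $f_\omega(M(\omega))=M(\theta\omega)$ for every $\omega\in\Omega_0$;
\item $d(x,M'(\omega))$ has the same value, denoted $d(M,M')$, for all $\omega\in\Omega_0$ and $x\in M(\omega)$.
\end{enumerate}
\end{defn}

The number $d(M,M')$ is both the least distance and the Hausdorff distance between $M(\omega)$ and $M'(\omega)$. We identify members that agree on $\Omega_0$. Evaluation at one $\omega$ shows that $(\cC,d)$ is separable, so countably many members approximate all others uniformly on $\Omega_0$. A \emph{random member} of $\cC$ is a Borel map $\Omega\to\cC$.

\section{Main results}\label{sec:main}

\begin{thm}[\textbf{Convergence}]\label{th:conv}
Let every $f_\omega$ be type-K, and let \eqref{eq:mas} have a positive upper solution. There is a rigid family $\cC$ of equilibria with the following properties.
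\begin{enumerate}[label=$(\roman*)$]
\item For every initial state $x(0)\in K$, deterministic or random, there is a random member $v$ of $\cC$ such that $\|x(k)-v(\theta^k\omega)\|\to0$ in probability.
\item Suppose there is a positive equilibrium. Then for almost every $\omega$ and all $x(0)\in\R^n_+$ there is a unique $v\in\cC$ such that $d(x(k),v(\theta^k\omega))\to0$.
\item If $\theta$ is mixing, as for i.i.d.\ rules, then $x(k)$ converges in distribution for every $x(0)\in K$.
\end{enumerate}
\end{thm}

When $\Omega$ is a point, a positive fixed point is an upper solution, and $(i)$ gives \cite[Theorem~7]{DFG}. Convergence in probability cannot be replaced by a.s.\ convergence in $(i)$, even if all rules share a positive fixed point (Example~\ref{ex:bdry}). The next theorem drops the type-K property.

\begin{thm}[\textbf{Cycles}]\label{th:cyc}
Every minimal cycle of \eqref{eq:mas} has size at most $n!$. For each $n$, this size is attained by i.i.d.\ linear rules. If \eqref{eq:mas} has a positive upper solution, there is a rigid family $\cC$ of minimal cycles with the following properties.
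\begin{enumerate}[label=$(\roman*)$]
\item For every initial state $x(0)\in K$, deterministic or random, there is a random member $M$ of $\cC$ such that $\min_{z\in M(\theta^k\omega)}\|x(k)-z\|\to0$ in probability.
\item Suppose there is a positive equilibrium. Then for almost every $\omega$ and all $x(0)\in\R^n_+$ there is a unique $M\in\cC$ such that $d(x(k),M(\theta^k\omega))\to0$.
\end{enumerate}
\end{thm}

The hypothesis in $(ii)$ can be tested on a single trajectory.

\begin{prop}[\textbf{Existence}]\label{pr:ex}
Let every $f_\omega$ map $\R^n_+$ into itself, as type-K maps do, and fix $x(0)\in\R^n_+$. A positive equilibrium exists if and only if, for some compact $Q\subset\R^n_+$,
\begin{equation}\label{eq:rec}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\PP(x(k)\in Q)>0.
\end{equation}
\end{prop}

The interior statement also holds on other cones, which extends the finite-dimensional case of \cite[Theorem~3.2]{Lins}. Let $C\subset\R^n$ be a closed, convex, pointed cone with interior $C^\circ\neq\emptyset$, and define $\le$, $t$ and $d$ from $C$. Following \cite{Lins}, a map $f:C^\circ\to C^\circ$ is type-K if, for each pair $x\le y$, there is $\varepsilon>0$ with $f(y)-f(x)\ge\varepsilon(y-x)$. On $\R^n_+$ this agrees with the earlier definition.

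\begin{prop}[\textbf{General cones}]\label{pr:cone}
Consider \eqref{eq:mas} with a Borel family of sub-homogeneous type-K maps $f_\omega:C^\circ\to C^\circ$ that has an equilibrium in $C^\circ$. Then there is a rigid family of equilibria for which the conclusion of Theorem~\ref{th:conv}$(ii)$ holds on $C^\circ$.
\end{prop}

For consensus, let $\mathcal G$ be the graph with an edge $(i,j)$ when, with positive probability, $f_{\omega,i}$ is strictly increasing in $x_j$ throughout $K$.

\begin{thm}[\textbf{Consensus}]\label{th:cons}
Let every $f_\omega$ be type-K and fix $c\one$ for all $c\ge0$. The following are equivalent:
\begin{enumerate}[label=$(\roman*)$]
\item for every random initial state in $K$, $x(k)$ converges a.s.\ to a multiple of $\one$;
\item every equilibrium is a.s.\ a multiple of $\one$.
\end{enumerate}
Both hold if some node of $\mathcal G$ is reachable from all others.
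\end{thm}

\section{Proof of main results}\label{sec:proof}

Let $\Theta(\omega,x)=(\theta\omega,f_\omega(x))$. An \emph{invariant measure} is a $\Theta$-invariant probability on $\Omega\times K$ with marginal $\PP$. Its disintegration satisfies $(f_\omega)_*\mu_\omega=\mu_{\theta\omega}$ a.s.\ \cite[Section~1.4]{Arnold}. Since $\PP$ is ergodic, almost all ergodic components of an invariant measure also have marginal $\PP$.

A cycle $M$ defines the invariant measure $\mu_M$ whose fibers are uniform on $M(\omega)$. An invariant set of positive measure cuts a cycle out of $M$, and conversely. So $\mu_M$ is ergodic exactly when $M$ is minimal.

We often use the following fact, obtained by integrating $\arctan g$.
\begin{itemize}
\item[(F)] If $T$ preserves a probability measure and a measurable $g$ with values in $[-\infty,\infty]$ satisfies $g\circ T\le g$ a.e., then $g\circ T=g$ a.e. If $T$ is ergodic, $g$ is a.e.\ constant.
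\end{itemize}

\subsection{Homogeneous sets}

Call a nonempty $d$-compact set $H\subset K$ \emph{homogeneous} if, for all $x,x'\in H$, some bijection of $H$ preserving $t$ sends $x$ to $x'$. Recall that an isometric map of a compact metric space into itself is onto.

\begin{lem}\label{lem:hom}
A homogeneous set has at most $n!$ points.
\end{lem}

\begin{proof}
\emph{Step 1: splitting.} Let $H\subset P_I$ be homogeneous with more than one point. Put $D=\max_{H\times H}t\in(0,\infty)$ and, for $x\in H$,
\[
N(x)=\{z\in H:t(x,z)=D\},\qquad S_H(x)=\{i\in I:x_i=\max_{y\in H}y_i\}.
\]
By homogeneity the compact sets $N(x)$ are nonempty and isometric to each other. Hence $N(x)\subseteq N(x')$ forces $N(x)=N(x')$.

Call $x$ and $x'$ equivalent if $N(x)=N(x')$. The class of $x$ is
\[
\{x'\in H:t(x',z)=D\text{ for all }z\in N(x)\},
\]
so it is compact. It is homogeneous because $t$-preserving bijections of $H$ permute the classes. There are at least two classes, since any $z\in N(x)$ satisfies $z\notin N(z)$.

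Suppose $x$ and $x'$ are not equivalent. Choose $z\in N(x)\setminus N(x')$ and $i\in I$ with $x_i=e^Dz_i$. All $y\in H$ satisfy $y_i\le e^Dz_i$, while $x'_i<e^Dz_i$. Thus $i\in S_H(x)\setminus S_H(x')$. By symmetry, $S_H(x)$ and $S_H(x')$ are incomparable under inclusion.

\emph{Step 2: one part.} Let $M\subset P_I$ be homogeneous. Start from the partition $\{M\}$, and at each stage split every block with more than one point into the classes of Step~1. At stage $l$, select one point from each block. If $H_0\supseteq\dots\supseteq H_l$ are the successive blocks containing a selected point $x$, then
\[
S_{H_0}(x)\subseteq\dots\subseteq S_{H_l}(x).
\]
Extend this to a maximal chain of subsets of $I$. Two selected points are inequivalent in their last common block $H$. Their sets $S_H$ are therefore incomparable, so their maximal chains differ. Hence every stage has at most $|I|!$ blocks. The number of blocks increases until all are singletons, and so $|M|\le|I|!$.

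\emph{Step 3: several parts.} Let $M\subset K$ be homogeneous. Finiteness of $t$ detects inclusion of supports. So $t$-preserving bijections permute the nonempty sets $M\cap P_I$ and respect inclusion among their indices $I$. By transitivity, each of these sets is homogeneous and each index is minimal among those that occur. The indices are thus pairwise incomparable. At least $|I|!$ maximal chains of subsets of $\{1,\dots,n\}$ pass through $I$, and no chain passes through two indices. Therefore $|M|\le\sum_I|I|!\le n!$.
\end{proof}

\subsection{Invariant measures}

\begin{lem}\label{lem:erg}
Every ergodic invariant measure $\mu$ equals $\mu_M$ for a minimal cycle $M$ of size at most $n!$.
\end{lem}

\begin{proof}
Let $M(\omega)$ be the topological support of $\mu_\omega$ in $(K,d)$.

\emph{Compactness.} By \eqref{eq:ne}, the function $g(\omega,x)=\mu_\omega\{y:d(x,y)\le1\}$ satisfies $g\circ\Theta\ge g$. It is therefore $\mu$-a.e.\ equal to a constant $c$, and $c>0$. For almost every $\omega$, the points with $g=c$ are dense in $M(\omega)$, and at most $1/c$ of them have pairwise distances greater than $2$. So finitely many closed balls cover $M(\omega)$, and $M(\omega)$ is compact.

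\emph{Homogeneity.} Given $\omega$, draw $x_0,x_1,\dots$ independently from $\mu_\omega$. The joint law is invariant when $\theta$ is applied to $\omega$ and $f_\omega$ to every $x_a$. By \eqref{eq:ne} and (F), this operation a.s.\ leaves the array $(t(x_a,x_b))_{a,b\ge0}$ unchanged. Let $\Lambda(\omega,x)$ be the law of the array when $\omega$ and $x_0=x$ are fixed. Then $\Lambda\circ\Theta=\Lambda$ $\mu$-a.e. As $\Lambda$ takes values in a Polish space, it is a.e.\ equal to one law $\Lambda_0$.

Fix a typical $\omega$, and take $x,x'\in M(\omega)$ with $\Lambda(\omega,x)=\Lambda(\omega,x')=\Lambda_0$. The function $t$ is continuous from $M(\omega)^2$ to $[0,\infty]$. So the arrays of sequences in $M(\omega)$ that start at $x'$ form a compact set, and this set has $\Lambda_0$-measure one. Almost every sampled sequence starting at $x$ is dense in $M(\omega)$ and has its array in this set. We thus obtain a dense sequence $(x_a)$ and a sequence $(x'_a)$ with the same array, where $x_0=x$ and $x'_0=x'$. The assignment $x_a\mapsto x'_a$ extends to a $t$-preserving map of $M(\omega)$ into itself, which is onto by compactness. The admissible points $x,x'$ are dense, so the Arzel\`a--Ascoli theorem provides such a map for every pair.

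By Lemma~\ref{lem:hom}, $|M(\omega)|\le n!$. The set $M(\omega)$ consists of the atoms of $\mu_\omega$, so it depends measurably on $\omega$ and defines a cycle. Finally, $\mu_\omega(\{x\})$ does not decrease along $\Theta$, hence is a.e.\ constant. Thus $\mu=\mu_M$.
\end{proof}

\begin{lem}\label{lem:K}
If every $f_\omega$ is type-K, on $K$ or on $C^\circ$, then every ergodic invariant measure $\mu$ is carried by an equilibrium.
\end{lem}

\begin{proof}
Consider first $C^\circ$. Given $\omega$, draw $x(0)$ and $y(0)$ independently from $\mu_\omega$. By (F), a.s.\ $t(x(k),y(k))=\log\beta$ does not depend on $k$. By Birkhoff's theorem, the empirical distributions of both trajectories converge weakly a.s.\ to the marginal $\nu$ of $\mu$ on $C^\circ$.

Suppose $\beta>1$ for such a realization. Then $\beta y(k)-x(k)$ lies on the boundary of $C$. Let $\Psi_k$ be the nonempty compact set of unit linear functionals that are nonnegative on $C$ and vanish at this point. With $f=f_{\theta^k\omega}$ and some $\varepsilon>0$,
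\[
\beta y(k+1)-x(k+1)\ge f(\beta y(k))-f(x(k))\ge\varepsilon\,(\beta y(k)-x(k)).
\]
Hence $\Psi_{k+1}\subseteq\Psi_k$, and some $\psi$ belongs to all $\Psi_k$. It is positive on $C^\circ$ and satisfies $\psi(x(k))=\beta\psi(y(k))$ for all $k$. The law of $\log\psi$ under $\nu$ is then invariant under translation by $\log\beta$, which is impossible for a probability on $\R$. So $x(0)\le y(0)$ a.s. By symmetry $x(0)=y(0)$, and $\mu_\omega$ is a point mass.

On $K$, $x_i>0$ implies $f_{\omega,i}(x)>f_{\omega,i}(0)\ge0$. By (F), $\supp x$ is $\mu$-a.e.\ equal to one set $I$, and so $f_\omega(P_I)\subseteq P_I$ a.s. If $I=\emptyset$ there is nothing to prove. Otherwise apply the first case to $C=\R^I_{\ge0}$.
\end{proof}

\begin{lem}\label{lem:fam}
There is a rigid family $\cC$ of minimal cycles such that:
\begin{enumerate}[label=$(\alph*)$]
\item every minimal cycle agrees a.s.\ with a member of $\cC$;
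\item $(\cC,d)$ is complete and its closed balls are compact;
\item $\min_{y\in M'(\omega)}t(x,y)$ has the same value $t(M,M')$ for all $\omega\in\Omega_0$ and $x\in M(\omega)$;
\item $t(M,M')=t(M',M)=0$ implies $M=M'$.
\end{enumerate}
If every $f_\omega$ is type-K, the members of $\cC$ are equilibria.
\end{lem}

\begin{proof}
Let $M,M'$ be minimal cycles. The functions $d(x,M'(\omega))$ and $\min_{y\in M'(\omega)}t(x,y)$ do not increase along $\Theta$, so they are $\mu_M$-a.e.\ constant. In particular, the Hausdorff distance between $M(\omega)$ and $M'(\omega)$ is a.s.\ a constant $d(M,M')$.

Random finite sets on a standard probability space form a separable space under convergence in probability. Hence the minimal cycles have a countable $d$-dense subset $\cC_0$. Choose an invariant set $\Omega_0$ of full measure on which the members of $\cC_0$ have constant size, are rigid and satisfy $(c)$. A Cauchy sequence in $\cC_0$ converges in Hausdorff distance, uniformly on $\Omega_0$, to a cycle of at most $n!$ points. In the type-K case the limit is a singleton, by Lemma~\ref{lem:K}. Let $\cC$ be the set of these limits.

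Rigidity and $(c)$ pass to the limit, and $(a)$ and completeness hold by construction. Each $M\in\cC$ contains a minimal cycle, which agrees a.s.\ with some $M'\in\cC$. Then $d(M,M')=0$, so $M$ is minimal. Evaluation at one $\omega$ embeds $\cC$ isometrically into the space of nonempty sets of at most $n!$ points, whose closed balls are compact. This gives $(b)$.

For $(d)$, take $x\in M(\omega)$ maximal for the order. There are $y\in M'(\omega)$ and $x'\in M(\omega)$ with $x\le y\le x'$. Hence $x=y$ and $d(M,M')=0$.
\end{proof}

We keep $\cC$ and $\cC_0$ from now on, and set
\[
\rho(\omega,x)=\inf_{M\in\cC_0}d(x,M(\omega)).
\]
This function is Borel, $1$-Lipschitz in $x$, and nonincreasing along $\Theta$. By Lemmas~\ref{lem:erg} and~\ref{lem:fam}$(a)$ and ergodic decomposition,
\begin{equation}\label{eq:rho}
\rho=0\quad\text{a.e., for every invariant measure.}
\end{equation}

The next lemma is the Krylov--Bogolyubov argument, allowing mass to escape. A \emph{test function} is a bounded Borel function $g(\omega,x)$ that, for each $\omega$, is continuous and compactly supported on $(K,d)$.

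\begin{lem}\label{lem:KB}
Fix $x\in K$, and let $\nu_N$ be the average of the laws of $\Theta^k(\omega,x)$ over $k<N$. Every subsequence of $(\nu_N)$ has a further subsequence that converges on all test functions, either to zero or to a positive multiple of an invariant measure.
\end{lem}

\begin{proof}
Let $\hat K$ be the one-point compactification of $(K,d)$. The probabilities on $\Omega\times\hat K$ with marginal $\PP$ are weak-$*$ sequentially compact as functionals on $L^1(\Omega;C(\hat K))$ \cite[Section~1.5]{Arnold}. Let $\nu$ be the restriction of a limit to $\Omega\times K$.

Let $g\ge0$ be a test function, and let $\chi:K\to[0,1]$ be continuous with compact support for $d$. Then
\[
\int(g\circ\Theta)\chi\,d\nu_N\le\int g\,d\nu_N+\frac{\sup g}{N}.
\]
Passing to the limit and letting $\chi\uparrow1$ gives $\int g\circ\Theta\,d\nu\le\int g\,d\nu$. If $g\le1$ is supported in a compact set independent of $\omega$, apply this inequality to $\chi-g$, with $\chi=1$ on that set, and let $\chi\uparrow1$. This gives the reverse inequality. Such functions determine the measure, so $\nu$ is $\Theta$-invariant. Its marginal is $\theta$-invariant and at most $\PP$, hence a multiple of $\PP$.
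\end{proof}

\subsection{Proof of Theorem \ref{th:cyc}}

We first treat trajectories at finite distance from a cycle.

\begin{lem}\label{lem:as}
Let $V$ be a cycle. For almost every $\omega$ and every $r>0$,
\begin{equation}\label{eq:eta}
\eta_{m,r}(\omega):=\sup\{\rho(\Theta^m(\omega,x)):d(x,V(\omega))\le r\}\to0\quad\text{as }m\to\infty.
\end{equation}
For these $\omega$, whenever $d(x(0),V(\omega))<\infty$ there is a unique $M\in\cC$ with $d(x(k),M(\theta^k\omega))\to0$.
\end{lem}

\begin{proof}
Fix $x$ and $r$, and consider the test function
\[
g(\omega,y)=\min\{1,\ \rho(\omega,y),\ (r+1-d(y,V(\omega)))^+\}.
\]
By \eqref{eq:rho} and Lemma~\ref{lem:KB}, $\int g\,d\nu_N\to0$. On the event $d(x,V(\omega))\le r$, the trajectory stays within distance $r$ of $V$. There $g(\Theta^k(\omega,x))=\min\{1,\rho(\Theta^k(\omega,x))\}$ is nonincreasing in $k$, so its limit is a.s.\ zero. Apply this to a countable dense set of points $x$ and to all integers $r$. The functions $\rho(\Theta^k(\omega,\cdot))$ are $1$-Lipschitz and closed balls are compact, so \eqref{eq:eta} follows.

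Now choose $M_k\in\cC_0$ with $\delta_k=d(x(k),M_k(\theta^k\omega))\to0$. For $l\ge k$ we have $d(x(l),M_k(\theta^l\omega))\le\delta_k$, so rigidity gives $d(M_k,M_l)\le\delta_k+\delta_l$. The limit of $(M_k)$ is the required cycle. It is unique because distinct members of $\cC$ keep a constant positive distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cyc}]
The bound $n!$ is Lemma~\ref{lem:erg} applied to $\mu_M$, and Example~\ref{ex:perm} attains it. Part $(ii)$ is Lemma~\ref{lem:as} with $V$ the positive equilibrium.

For $(i)$, let $u$ be the positive upper solution, and replace $f_\omega$ by $\diag(u(\theta\omega))^{-1}\circ f_\omega\circ\diag(u(\omega))$. This change of variables preserves $t$ and $d$. It also preserves convergence to zero in probability, because the law of $u(\theta^k\omega)$ does not depend on $k$. We may therefore assume $f_\omega(\one)\le\one$.

\emph{Step 1: a comparison cycle.} Put $F_\omega(I)=\supp f_\omega(\one_I)$. Let $\cI_k(\omega)$ be the set of supports of the points $\varphi(k,\theta^{-k}\omega)x$, $x\in K$. These finite sets decrease with $k$, so they eventually equal a set $\cI(\omega)$. The map $F_\omega$ sends $\cI(\omega)$ onto $\cI(\theta\omega)$, and by (F) it is a.s.\ a bijection between them.

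Each $I\in\cI(\omega)$ thus has a unique $k$-th preimage $I'\in\cI(\theta^{-k}\omega)$. Define
\[
w_k(\omega,I)=\varphi(k,\theta^{-k}\omega)\one_{I'}.
\]
Since $f_\omega(\one_J)\le\one_{F_\omega(J)}$ for all $J$, the vectors $w_k(\omega,I)$ decrease to a limit $w(\omega,I)$. Continuity gives $f_\omega(w(\omega,I))=w(\theta\omega,F_\omega(I))$. So $V(\omega)=\{w(\omega,I):I\in\cI(\omega)\}$ is a cycle.

\emph{Step 2: discarding the vanishing entries.} Let $I_k=\supp x(k)$, so that $I_k\in\cI_k(\theta^k\omega)$. The events $\{I_k\in\cI(\theta^k\omega)\}$ increase with $k$, and their probabilities tend to one. Hence there are a.s.\ finite random integers $s\ge0$ and $R\ge1$ with
\[
I_s\in\cI(\theta^s\omega),\qquad R^{-1}\one_{I_s}\le x(s)\le R\one_{I_s}.
\]
Convergence in probability can be checked on each of the countably many events where $(s,R)$ is constant. We do so in this step and the next.

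For $k\ge s$, the sequence $\bar w(k)=w(\theta^k\omega,I_k)$ is a trajectory in $V$, and \eqref{eq:ne} gives
\begin{equation}\label{eq:sand}
R^{-1}\bar w(k)\le x(k)\le R\,w_{k-s}(\theta^k\omega,I_k)\le R\one.
\end{equation}
Let $y(k)$ be $x(k)$ with its entries outside $\supp\bar w(k)$ set to zero. Then $\supp y(k)=\supp\bar w(k)$. Since $\theta$ preserves $\PP$,
\[
\max_{I\in\cI(\theta^k\omega)}\|w_{k-s}(\theta^k\omega,I)-w(\theta^k\omega,I)\|\to0\quad\text{in probability}.
\]
The law of $V(\theta^k\omega)$ does not depend on $k$, so its nonzero entries are bounded away from zero in probability. By \eqref{eq:sand}, so are those of $y(k)$, and
\begin{equation}\label{eq:y}
\|x(k)-y(k)\|\to0,\qquad \big(d(y(k),V(\theta^k\omega))-\log(2R)\big)^+\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: approach to the family.} Fix $m$ and put $y'(k)=\varphi(m,\theta^{k-m}\omega)y(k-m)$. This vector has the same support as $\bar w(k)$ and $y(k)$. The modulus of continuity of $\varphi(m,\theta^{k-m}\omega)$ on $[0,R]^n$ has a law independent of $k$. So \eqref{eq:y} gives $\|x(k)-y'(k)\|\to0$, and hence $\|y(k)-y'(k)\|\to0$, in probability. The lower bound on nonzero entries then gives $d(y(k),y'(k))\to0$ in probability.

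Let $r=\log(2R)+1$. By \eqref{eq:y}, outside an event whose probability tends to zero,
\[
\rho(\theta^k\omega,y(k))\le d(y(k),y'(k))+\eta_{m,r}(\theta^{k-m}\omega).
\]
The last term has the law of $\eta_{m,r}$. Letting $k\to\infty$ and then $m\to\infty$, we conclude from \eqref{eq:eta} that $\rho(\theta^k\omega,y(k))\to0$ in probability.

\emph{Step 4: selection of one cycle.} Enumerate $\cC_0$, and let $M_k$ be its first member with
\[
\delta_k:=d(y(k),M_k(\theta^k\omega))\le\rho(\theta^k\omega,y(k))+1/k.
\]
Then $\delta_k\to0$ in probability. Let $z_k\in M_k(\theta^k\omega)$ attain $\delta_k$, and take $l\ge k\ge s$ with $\delta_k,\delta_l$ finite. We have $z_k\le e^{\delta_k}x(k)$ and $\supp z_k=\supp\bar w(k)$. So the image $z'\in M_k(\theta^l\omega)$ of $z_k$ at time $l$ satisfies $z'\le e^{\delta_k}x(l)$ and $\supp z'=\supp\bar w(l)$. Therefore $z'\le e^{\delta_k}y(l)\le e^{\delta_k+\delta_l}z_l$, which means
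\begin{equation}\label{eq:mono}
t(M_k,M_l)\le\delta_k+\delta_l.
\end{equation}

For a given $\omega$, call a sequence of times tending to infinity \emph{good} if along it $\delta_k\to0$ and $d(y(k),V(\theta^k\omega))$ stays bounded. Almost surely, $V$ coincides along the orbit of $\omega$ with a fixed finite union of members of $\cC$. By Lemma~\ref{lem:fam}$(b)$, the sequence $(M_k)$ is therefore precompact along any good sequence. If $M,M'$ are cluster points along two good sequences, then \eqref{eq:mono} gives $t(M,M')=t(M',M)=0$. By Lemma~\ref{lem:fam}$(d)$, $M=M'$. Thus $(M_k)$ has one and the same limit $M$ along all good sequences.

By \eqref{eq:y} and Step~3, every deterministic sequence of times tending to infinity has a deterministic subsequence that is a.s.\ good. Hence $M$ is a random member of $\cC$, and $d(M_k,M)\to0$ in probability. It follows that $d(y(k),M(\theta^k\omega))\to0$ in probability. Together with $y(k)\le R\one$ and \eqref{eq:y}, this proves $(i)$.
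\end{proof}

\subsection{Proof of Theorem \ref{th:conv} and Propositions \ref{pr:ex} and \ref{pr:cone}}

\begin{proof}[Proof of Theorem \ref{th:conv}]
By Lemma~\ref{lem:fam}, the members of $\cC$ are equilibria. So $(i)$ and $(ii)$ follow from Theorem~\ref{th:cyc}.

For $(iii)$, write $v^\omega$ for the random member in $(i)$. Let $h$ be a function on $K$ that is Lipschitz and compactly supported for the norm. It is then uniformly continuous for $d$. Given $\varepsilon>0$, partition $\Omega$ into countably many events $B_j$ on which $d(v^\omega,v_j)\le\varepsilon$, with $v_j\in\cC_0$. Mixing gives
\[
\EE[h(v_j(\theta^k\omega));B_j]\to\PP(B_j)\,\EE[h(v_j)].
\]
Summing over $j$, using $(i)$ and letting $\varepsilon\to0$, we obtain
\[
\EE[h(x(k))]\to\iint h(v^\omega(\omega'))\,d\PP(\omega')\,d\PP(\omega).
\]
The right side is integration against a probability on $K$, so $x(k)$ converges in distribution.
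\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ex}]
If $u$ is a positive equilibrium, then $d(x(k),u(\theta^k\omega))\le d(x(0),u(\omega))$. The laws of $x(k)$ are thus tight in $\R^n_+$, and \eqref{eq:rec} holds.

Conversely, \eqref{eq:rec} yields a nonzero limit in Lemma~\ref{lem:KB}. It is carried by $\Omega\times\R^n_+$, because the other parts are open in $(K,d)$ and are never visited. Lemma~\ref{lem:erg}, applied to an ergodic component, gives a cycle $M$ in $\R^n_+$. By (F), its diameter for $d$ is a finite constant $D$.

Let $b(\omega)$ be the entrywise maximum of $M(\omega)$. Then $f_\omega(b(\omega))\ge b(\theta\omega)$, so the vectors $\varphi(k,\theta^{-k}\omega)b(\theta^{-k}\omega)$ increase with $k$. Since $b\le e^Dz$ for every $z\in M$, they are bounded by $e^Db(\omega)$. By continuity, their limit is a positive equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:cone}]
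The space $(C^\circ,d)$ has compact closed balls, and \eqref{eq:ne} holds on it. Lemma~\ref{lem:K} supplies the conclusion of Lemma~\ref{lem:erg}, with size one. The proofs of Lemmas~\ref{lem:fam}, \ref{lem:KB} and~\ref{lem:as} use nothing else about the ordered space $K$, so they apply to $C^\circ$. Take $V$ in Lemma~\ref{lem:as} to be the given equilibrium.
\end{proof}

\subsection{Proof of Theorem \ref{th:cons}}

\begin{proof}
The vector $\one$ is a positive equilibrium. Along any trajectory, $\max_ix_i(k)$ is nonincreasing and $\min_ix_i(k)$ is nondecreasing. By (F), the least and greatest entries of an equilibrium $v$ are a.s.\ constants $c_1\le c_2$. If $(i)$ holds, the choice $x(0)=v(\omega)$ gives $c_1=c_2$, which is $(ii)$.

If $(ii)$ holds, the members of $\cC_0$, and hence all members of $\cC$, are multiples of $\one$ on one invariant set of full measure. By Theorem~\ref{th:conv}$(i)$, $\max_ix_i(k)-\min_ix_i(k)\to0$ in probability. By monotonicity the convergence is a.s., which is $(i)$.

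Finally, let $v$ be an equilibrium. The type-K property shows that $v_i(\omega)<c_2$ implies $v_i(\theta\omega)<c_2$. By (F), the nonempty set $S=\{i:v_i=c_2\}$ is a.s.\ constant. If an edge $(i,j)$ had $i\in S$ and $j\notin S$, then with positive probability $v_i(\theta\omega)<f_{\omega,i}(c_2\one)=c_2$, a contradiction. So no edge leaves $S$. Likewise no edge leaves $\{i:v_i=c_1\}$. A node reachable from all others lies in both sets, and therefore $c_1=c_2$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exmp}[The bound $n!$ is attained]\label{ex:perm}
Let $\omega=(\omega_k)_{k\in\mathbb Z}$ be i.i.d.\ uniform permutations of $\{1,\dots,n\}$, and let $f_\omega$ permute the entries according to $\omega_0$. The vector $\one$ is a positive equilibrium. Let $O$ be the set of the $n!$ rearrangements of a positive vector with distinct entries. It is a constant cycle.

Take an independent uniform permutation $\sigma_0$, and define $\sigma_k$ for all $k\in\mathbb Z$ by $\sigma_{k+1}=\omega_k\sigma_k$. The $\sigma_k$ are i.i.d.\ and determine $\omega$. Hence $(\Theta,\mu_O)$ is isomorphic to a Bernoulli shift, and $O$ is minimal. A trajectory starting in $O$ stays in $O$, at constant positive distance from every other member of $\cC$. For $n\ge3$, the deterministic interior bound $\binom n{\lfloor n/2\rfloor}$ therefore fails under switching.
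\end{exmp}

\begin{exmp}[No almost sure convergence on the boundary]\label{ex:bdry}
Let $\xi_k$ be i.i.d.\ and uniform on $\{1/2,2\}$, and consider
\[
x_1(k+1)=\max\Big\{\min\Big\{\xi_kx_1(k),\frac{1+x_1(k)}2\Big\},\ \frac{x_1(k)+3x_2(k)}4\Big\},\qquad x_2(k+1)=x_2(k).
\]
Both rules are continuous, sub-homogeneous and type-K, and both fix $(1,1)$. Start at $(1,0)$. Then $x_1(k)\in(0,1]$ and $x_1(k+1)=\min\{\xi_kx_1(k),(1+x_1(k))/2\}$. Thus
\[
x_1(k)\le\min_{j<k}\xi_j\cdots\xi_{k-1}\to0\quad\text{in probability}.
\]
A nonzero equilibrium gives a stationary sequence of nonzero vectors. By rigidity, the limit in Theorem~\ref{th:conv}$(i)$ can therefore only be $0$. However, $\log_2x_1(k)$ moves as a simple random walk while $x_1(k)\le1/3$. By recurrence, a.s.\ $x_1(k)>1/3$ infinitely often.
\end{exmp}

\begin{exmp}[An epidemic on a random network]
Consider the susceptible-infected-susceptible model of \cite{DFG}, written for the infected fractions $y\in[0,1]^n$:
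\[
g_i(y)=(1-h\delta_i)y_i+h(1-y_i)\sum_j\beta_{ij}y_j.
\]
Let the nonnegative rates $\delta_i,\beta_{ij}$ form any stationary ergodic process with $h(\delta_i+\sum_j\beta_{ij})<1$, where $h>0$. On the cube, $g$ is sub-homogeneous, and its Jacobian is nonnegative with positive diagonal. Extend it to $K$ by
\[
f_i(y)=\max\{g_i(\min\{y,\one\}),\ (1-h\delta_i)y_i\}.
\]
The first term attains the maximum when $y_i\le1$, and the second when $y_i\ge1$. So $f$ is continuous, sub-homogeneous and type-K, and $f(\one)\le\one$. By Theorem~\ref{th:conv}, the infected fractions approach an equilibrium in probability from every initial state. The network need not be connected, and no threshold condition is needed.
\end{exmp}

\section{Conclusions and future works}\label{sec:concl}

The convergence theorem for sub-homogeneous type-K maps survives stationary ergodic switching, with random equilibria in place of fixed points. A positive upper solution gives convergence in probability on the closed orthant. A positive equilibrium gives almost sure convergence in the interior, and Example~\ref{ex:bdry} shows that this does not extend to the boundary. Without the type-K property the limits are cycles, whose largest possible size is $n!$.

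Our arguments give no rate of convergence. It also remains to find conditions on the switching under which boundary trajectories converge almost surely, and to treat the boundary of non-polyhedral cones.

\begin{thebibliography}{99}

\bibitem{AGLN} M.~Akian, S.~Gaubert, B.~Lemmens and R.~Nussbaum. Iteration of order preserving subhomogeneous maps on a cone. \emph{Math. Proc. Cambridge Philos. Soc.}, 140:157--176, 2006.

\bibitem{Arnold} L.~Arnold. \emph{Random Dynamical Systems}. Springer, 1998.

\bibitem{AC} L.~Arnold and I.~Chueshov. A limit set trichotomy for order-preserving random systems. \emph{Positivity}, 5:95--114, 2001.

\bibitem{DS} C.~M. Dafermos and M.~Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \emph{J. Funct. Anal.}, 13:97--106, 1973.

\bibitem{DFG} D.~Deplano, M.~Franceschelli and A.~Giua. A nonlinear Perron-Frobenius approach for stability and consensus of discrete-time multi-agent systems. arXiv:1907.10461, 2019.

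\bibitem{EP} I.~V. Evstigneev and S.~A. Pirogov. Stochastic nonlinear Perron-Frobenius theorem. \emph{Positivity}, 14:43--57, 2010.

\bibitem{Gromov} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Chapter~$3\frac12$. Birkh\"auser, 1999.

\bibitem{Jiang} J.~F. Jiang. Sublinear discrete-time order-preserving dynamical systems. \emph{Math. Proc. Cambridge Philos. Soc.}, 119:561--574, 1996.

\bibitem{JZ} J.~Jiang and X.-Q. Zhao. Convergence in monotone and uniformly stable skew-product semiflows with applications. \emph{J. Reine Angew. Math.}, 589:21--55, 2005.

\bibitem{LeJan} Y.~Le~Jan. \'Equilibre statistique pour les produits de diff\'eomorphismes al\'eatoires ind\'ependants. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:111--120, 1987.

\bibitem{LS} B.~Lemmens and M.~Scheutzow. On the dynamics of sup-norm non-expansive maps. \emph{Ergodic Theory Dynam. Systems}, 25:861--871, 2005.

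\bibitem{Lins} B.~Lins. Convergence of iterates in nonlinear Perron-Frobenius theory. arXiv:2207.14098, 2022.

\bibitem{Lubell} D.~Lubell. A short proof of Sperner's lemma. \emph{J. Combin. Theory}, 1:299, 1966.

\bibitem{NOS} S.~Novo, R.~Obaya and A.~M. Sanz. Stability and extensibility results for abstract skew-product semiflows. \emph{J. Differential Equations}, 235:623--646, 2007.

\bibitem{Nussbaum} R.~D. Nussbaum. Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. \emph{Differential Integral Equations}, 3:523--540, 1990.

\bibitem{RW} D.~Ruelle and A.~Wilkinson. Absolutely singular dynamical foliations. \emph{Comm. Math. Phys.}, 219:481--487, 2001.

\bibitem{TJ} A.~Tahbaz-Salehi and A.~Jadbabaie. Consensus over ergodic stationary graph processes. \emph{IEEE Trans. Automat. Control}, 55:225--230, 2010.

\end{thebibliography}
\end{document}
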